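\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\pred}{\operatorname{pred}}

\title{A short convergence proof for the alternating direction\\
trust region method with a conic model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that the conic trust region method of Zhu, Ni
and Dang stops after finitely many iterations for every positive gradient
tolerance. One comparison point replaces their case analysis of the
subproblem. The proof also does without a uniform angle bound that the
original argument uses but does not assume. With that bound, the whole
sequence of gradients tends to zero when the method is left running. An
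example in two variables shows that without it only a subsequence need do so.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb R^n} f(x)
\end{equation}
for a continuously differentiable function $f$. A classical trust region
method \cite{CGT,NW} obtains its step from the subproblem
\begin{equation}\label{quad}
\min\ \varrho(s)=g^Ts+\tfrac12 s^TBs\qquad\text{s.t.}\quad \|s\|\le\Delta,
\end{equation}
where $g$ is the current gradient and the norm is Euclidean. Throughout, $B$
is symmetric positive definite. Powell's dogleg method \cite{P70} solves
\eqref{quad} approximately as follows.

\medskip\noindent\textbf{Algorithm 1.1.}

Step 1. If $s^N=-B^{-1}g$ satisfies $\|s^N\|\le\Delta$, return $s^N$.

Step 2. If $s^c=-(g^Tg/g^TBg)\,g$ satisfies $\|s^c\|\ge\Delta$, return
$-\Delta g/\|g\|$.

Step 3. Return the point of norm $\Delta$ on the segment from $s^c$ to $s^N$.

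\medskip\noindent
The function $\varrho$ is convex, $s^N$ minimizes it globally, and $s^c$
minimizes it on the line $\mathbb Rg$. Hence the output $s$ satisfies
\begin{equation}\label{dog}
\varrho(s)\le\varrho(v)\qquad\text{for all } v\in\mathbb Rg
\text{ with }\|v\|\le\Delta .
\end{equation}

Conic models were introduced by Davidon \cite{Dav} and combined with trust
regions by Di and Sun \cite{DS}. Ni \cite{Ni} studied the subproblem
\begin{equation}\label{conic}
\min\ \phi(s)=\frac{g^Ts}{1-a^Ts}+\frac{s^TBs}{2(1-a^Ts)^2}
\qquad\text{s.t.}\quad \|s\|\le\Delta,\quad |1-a^Ts|\ge\varepsilon_0,
\end{equation}
with horizon vector $a$ and a fixed $\varepsilon_0\in(0,1)$. Zhu, Ni and Dang
\cite{ZND} treat \eqref{conic} by an exact search along $a$ followed by a
dogleg step orthogonal to $a$. Their main result \cite[Theorem 3.2]{ZND} says
that the resulting method, ADCTR, terminates for every gradient tolerance
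$\varepsilon>0$. This is the closest earlier work, and we know of no other
proof. Our comments refer to the preprint \cite{ZND}; we have not compared the
text of the journal version \cite{ZNJD}.

The proof in \cite{ZND} locates the minimizer along $a$ in one lemma and five
theorems. Two further theorems go through its possible values to obtain
\begin{equation}\label{old}
-\phi(s)\ge\tfrac12c_4\|g\|\min\{\Delta,\,1/\|a\|,\,\|g\|/\|B\|\},
\end{equation}
and the usual trust region argument is then applied. However, $c_4$ depends on
the cosine $|a^Tg|/(\|a\|\|g\|)$ (see \cite[(2.52), (2.66)]{ZND}), whereas the
convergence proof needs one constant for all iterations. The dependence is
real. For $a=(1,0)^T$, $g=(\Delta,1)^T$, $B=I$ and small $\Delta$, the step is
$s=-\Delta a$, and $-\phi(s)<\Delta^2$.

Here the termination theorem is proved for the unchanged method, with no
result of \cite{ZND} and no bound on the cosine. A comparison with one
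feasible point replaces the case analysis. We then show that, if the method
never stopped, the matrices $B_k$ would grow geometrically. In \cite{ZND}
termination is also restated as $\lim\|g_k\|=0$, although what it expresses,
and what the proof there addresses, is $\liminf\|g_k\|=0$. We settle the
stronger reading too. It holds under the cosine bound implicit in \cite{ZND},
and it is false in general.

Section 2 describes the step and estimates its predicted reduction. Section 3
states the method and proves its convergence. Section 4 gives the
counterexample to the stronger reading, and is not used in the proof.

\section{The alternating direction search step}

Let $g\ne0$. The step of \cite{ZND} for \eqref{conic} is the following.

\medskip\noindent\textbf{Algorithm 2.1.}

Step 1. If $a^Tg=0$, reset $a=0$ in the model and return the output of
Algorithm 1.1.

Step 2. Let $p$ minimize $\phi$ over the feasible multiples of $a$. Put
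$\tilde\Delta=(\Delta^2-\|p\|^2)^{1/2}$. If $\tilde\Delta=0$, return $s=p$.

Step 3. Apply Algorithm 1.1 with radius $\tilde\Delta$ to the quadratic
$v\mapsto\phi(p+v)-\phi(p)$ on $a^\perp$, and return $s=p+v$.

\medskip\noindent\emph{Remark.}
Step 2 is implemented in \cite{ZND} by closed formulas. We never need them,
but they can be read off as follows. With $w=\tau/(1-\tau\|a\|^2)$, the value
$\phi(\tau a)$ is a convex parabola in $w$ with vertex $w_*=-a^Tg/a^TBa$, so
the feasible $w$ nearest to $w_*$ is optimal. The feasible $\tau$ form an
interval $J$ below $\tau_m=\|a\|^{-2}$ and possibly an interval $J'$ above it.
The map $w$ increases on each, $w(J')<-\tau_m<w(J)$, and $w(J)$ is the nearer
to $-\tau_m$. If $J'=\emptyset$ or $w_*\ge-\tau_m$, one therefore projects
$w_*$ onto $w(J)$. Otherwise one projects it onto $w(J')$, unless it lies
between the two images, in which case one compares $\tau=\pm\Delta/\|a\|$.

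\medskip
For the output $s$, and with $a$ as it stands after Step 1, define
\[
\pred=-\phi(s),\qquad
\gamma=\begin{cases}|a^Tg|/\|a\|,&a\ne0,\\ \|g\|,&a=0.\end{cases}
\]
Note that $\gamma$ is positive and does not depend on $\Delta$. In the two
lemmas below, $\|a\|$, $\|g\|$, $\|B\|$ and $\Delta$ are at most a fixed
number $M$.

\begin{lemma}\label{L1}
There are $C,c>0$, depending only on $M$ and $\varepsilon_0$, such that
$|\phi(v)-g^Tv|\le C\|v\|^2$ for every feasible $v$, and
\begin{equation}\label{pred}
\pred\ge c\gamma^2\Delta .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds with $C=M^2/\varepsilon_0+M/(2\varepsilon_0^2)$, because
\[
\phi(v)-g^Tv=\frac{(a^Tv)(g^Tv)}{1-a^Tv}+\frac{v^TBv}{2(1-a^Tv)^2}.
\]
Let $e$ be the unit vector parallel to $a$ (to $g$, if $a=0$) with
$g^Te=-\gamma$. Put $\lambda=\min\{1/M,\,(1-\varepsilon_0)/M^3,\,1/(2CM)\}$.
Then $\lambda\gamma\Delta e$ is feasible. By \eqref{dog} if $a=0$, and by
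$\phi(s)\le\phi(p)$ and the minimality of $p$ otherwise,
\[
\phi(s)\le\phi(\lambda\gamma\Delta e)
\le-\lambda\gamma^2\Delta+C\lambda^2\gamma^2\Delta^2
\le-\tfrac12\lambda\gamma^2\Delta.\qedhere
\]
\end{proof}

The next lemma describes the steps that predict almost no reduction.

\begin{lemma}\label{L2}
Suppose that a sequence of inputs satisfies $\|g_k\|\ge\varepsilon>0$,
$\Delta_k\ge d>0$ and $\pred_k\to0$. Then
\[
g_k^Ts_k\to0,\qquad B_ks_k\to0,\qquad
|a_k^Ts_k|\ge\tfrac12d\,\|a_k\|>0\quad\text{for large }k.
\]
\end{lemma}

\begin{proof}
We drop the index $k$. By \eqref{pred}, $\gamma\to0$. So eventually $a\ne0$,
and $|g^Tp|=\gamma\|p\|\to0$. The number $\sigma=1-a^Tp$ satisfies
$\varepsilon_0\le|\sigma|\le1+M^2$, and $\phi(p)\le0$ gives
\[
\|Bp\|^2\le M\,p^TBp\le2M|\sigma g^Tp|\to0 .
\]
The gradient $\tilde g$ at $0$ of the quadratic in Step 3 is the projection of
$g/\sigma+Bp/\sigma^2$ onto $a^\perp$. Thus $\tilde g=g/\sigma+o(1)$, and
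eventually $\|\tilde g\|\ge\zeta$ for a constant $\zeta>0$. The Hessian of
this quadratic has norm at most $2C$. Applying \eqref{dog} to a vector of
length $t=\min\{\tilde\Delta,\zeta/(2C)\}$, we get
$\pred\ge\zeta t-Ct^2\ge\zeta t/2$. Hence $\tilde\Delta\to0$, so that
$s-p\to0$ and $\Delta-\|p\|\to0$. Since $|a^Ts|=\|a\|\|p\|$, all three claims
follow.
\end{proof}

\section{The method and its convergence}

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and
\[
y_k=g_{k+1}-g_k,\quad b_k=s_k^TB_ks_k,\quad D_k=f_k-f_{k+1},\quad
\omega_k=D_k^2-(g_k^Ts_k)(g_{k+1}^Ts_k).
\]
As in \cite{ZND}, the horizon vector is updated by
\begin{equation}\label{aup}
a_{k+1}=\frac{1-\beta_{k+1}}{g_k^Ts_k}\,g_k,\qquad
\beta_{k+1}=\begin{cases}
\dfrac{D_k+\sqrt{\omega_k}}{-g_k^Ts_k},&\omega_k>0,\\[2mm]
1,&\text{otherwise}.\end{cases}
\end{equation}
Here $g_k^Ts_k\ne0$ because the predicted reduction is positive. The matrix is
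updated by Powell's damped BFGS formula \cite{P78},
\begin{equation}\label{Bup}
B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{b_k}+\frac{z_kz_k^T}{z_k^Ts_k},\qquad
z_k=\theta_ky_k+(1-\theta_k)B_ks_k,
\end{equation}
where $\theta_k=1$ if $y_k^Ts_k\ge0.2b_k$. Otherwise the update is
\emph{damped}, and
\begin{equation}\label{damp}
\theta_k=\frac{0.8b_k}{b_k-y_k^Ts_k}\in(0,1),\qquad z_k^Ts_k=0.2b_k .
\end{equation}

\medskip\noindent\textbf{Algorithm 3.1 (ADCTR \cite{ZND}).}

Step 0. Fix $\varepsilon>0$, $\varepsilon_0\in(0,1)$, $0<\eta_1<\eta_2<1$,
$0<\delta_1<1<\delta_2$ and $0<\Delta\le\bar\Delta$. Take $x_0$, $a_0$, $B_0$
and $k=0$.

Step 1. Stop if $\|g_k\|<\varepsilon$.

Step 2. Compute $s$ from $(a_k,g_k,B_k,\Delta)$ by Algorithm 2.1. Put
$r=(f_k-f(x_k+s))/\pred$.

Step 3. If $r\le\eta_1$, replace $\Delta$ by $\delta_1\Delta$ and return to
Step 2. Otherwise accept the step: put $x_{k+1}=x_k+s$, and record
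$\Delta_k=\Delta$ and $\pred_k=\pred$. If moreover $r\ge\eta_2$ and
$\|s\|=\Delta$, replace $\Delta$ by $\min\{\delta_2\Delta,\bar\Delta\}$.

Step 4. Apply \eqref{aup} and \eqref{Bup}, increase $k$ by one, and return to
Step 1.

\medskip\noindent
Thus $\Delta_k$ is the radius of the accepted step, and the first radius tried
at iteration $k+1$ lies in $[\Delta_k,\delta_2\Delta_k]$.

\medskip\noindent\textbf{Assumption 3.1.}
The set $L(x_0)=\{x:f(x)\le f(x_0)\}$ and the sequences $a_k$, $g_k$, $B_k$
are bounded, and each $B_k$ is symmetric positive definite.

\medskip\noindent
This is the assumption of \cite{ZND} without the second derivatives of $f$,
which we do not need. Let $M\ge\bar\Delta$ bound the three sequences. All
trial steps stay in the compact set of points within distance $\bar\Delta$ of
$L(x_0)$, and $\nabla f$ is uniformly continuous there. We first show that
rejections cannot go on forever.

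\begin{theorem}\label{T1}
Under Assumption 3.1, for each $\gamma>0$ there is $R(\gamma)>0$, independent
of $k$, such that every trial with $\gamma_k\ge\gamma$ and
$\Delta\le R(\gamma)$ is accepted. In particular, each iteration makes only
finitely many trials.
\end{theorem}

\begin{proof}
By uniform continuity and Lemma \ref{L1}, both $f_k-f(x_k+s)$ and $\pred$
equal $-g_k^Ts+o(\Delta)$ as $\Delta\to0$, uniformly in $k$. Hence
$|r-1|\le o(\Delta)/(c\gamma^2\Delta)\to0$. For the last claim take
$\gamma=\gamma_k$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{T2}
Under Assumption 3.1, Algorithm 3.1 stops after finitely many iterations for
every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Suppose that $\|g_k\|\ge\varepsilon$ for all $k$. Since $f$ is bounded below
and $D_k>\eta_1\pred_k>0$, both $D_k$ and $\pred_k$ tend to zero.

(1) \emph{The radii stay away from zero.}
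As $a_{k+1}$ is a multiple of $g_k$, possibly zero, we have
$\gamma_{k+1}\ge\|g_k\|-\|y_k\|$. Choose $d>0$ so small that
$\delta_2d\le R(\varepsilon/2)$ and that $\Delta_k\le d$ implies
$\|y_k\|\le\varepsilon/2$. If $\Delta_k\le d$, then
$\gamma_{k+1}\ge\varepsilon/2$ and the first trial of iteration $k+1$ is
accepted. So, by \eqref{pred},
\[
\Delta_k\le\Delta_{k+1}\le\frac{4\pred_{k+1}}{c\varepsilon^2}.
\]
The right side tends to zero, so it is at most $d$ for all large $k$. If
$\Delta_k\le d$ for one such $k$, then by induction the later radii are
nondecreasing and tend to zero, which is absurd. Hence $\Delta_k>d$ for large
$k$, and Lemma \ref{L2} applies.

(2) \emph{Both $y_k^Ts_k$ and $\theta_k$ tend to zero.}
By Lemma \ref{L2}, for large $k$ the vector $a_{k+1}$ is a nonzero multiple of
$g_k$ and $|g_k^Ts_{k+1}|\ge\varepsilon d/2$, while $g_{k+1}^Ts_{k+1}\to0$. So
there is $\kappa>0$ such that, for large $k$,
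\begin{equation}\label{cross}
|y_k^Ts_{k+1}|\ge2\kappa\|s_{k+1}\|,\qquad \|s_k\|\ge d/2 .
\end{equation}
Since $a_{k+1}\ne0$, the first case of \eqref{aup} holds. Squaring out the
root gives
\[
g_{k+1}^Ts_k=-\beta_{k+1}^2\,g_k^Ts_k-2\beta_{k+1}D_k .
\]
Also $|1-\beta_{k+1}|=|a_{k+1}^Ts_k|\le M^2$, and so $y_k^Ts_k\to0$. As
$B_ks_k\to0$, we get $b_k\to0$ and $z_k^Ts_k\to0$. From $z_k=B_{k+1}s_k$ we
have $\|z_k\|^2\le Mz_k^Ts_k\to0$, and therefore $\theta_ky_k\to0$. But
$\|y_k\|\ge2\kappa$ by \eqref{cross}, so $\theta_k\to0$.

(3) \emph{The matrices are unbounded.}
For large $k$ we have $\theta_k\le1/2$, so \eqref{damp} holds and
\[
\mu_k:=\frac{\theta_k}{(1-\theta_k)b_k}=\frac{0.8}{0.2b_k-y_k^Ts_k}\to+\infty .
\]
Given a vector $v$, put $v'=v+\mu_k(y_k^Tv)s_k$. Then
$s_k^TB_kv'=z_k^Tv/(1-\theta_k)$. The symmetric matrix
$N=B_k-B_ks_ks_k^TB_k/b_k$ annihilates $s_k$, so
\begin{equation}\label{shear}
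v'^TB_kv'=v^TNv+\frac{(z_k^Tv)^2}{(1-\theta_k)^2b_k}
\le v^TNv+\frac{(z_k^Tv)^2}{0.2b_k}=v^TB_{k+1}v .
\end{equation}
Let $K_k=\{v:|y_{k-1}^Tv|\ge\kappa\|v\|\}$, a closed cone that contains $s_k$.
Let $\lambda_k\in(0,M]$ be the minimum of $v^TB_kv$ over its unit vectors. For
every unit vector $v\in K_{k+1}$ we have $t:=\|v'-v\|\ge\mu_k\kappa d/2$, and
this bound tends to infinity. So for large $k$, by \eqref{cross},
\[
|y_{k-1}^Tv'|\ge2\kappa t-2M\ge\kappa(t+1)\ge\kappa\|v'\|,
\qquad \|v'\|\ge t-1\ge2 .
\]
Thus $v'\in K_k$, and \eqref{shear} gives $\lambda_{k+1}\ge4\lambda_k$ for all
large $k$. This contradicts $0<\lambda_k\le M$.
\end{proof}

Theorem \ref{T1} and the comparison in Lemma \ref{L1} adapt standard trust
region arguments \cite{CGT,NW}. Inequality \eqref{shear} is related to the
product form of the BFGS update \cite{BGG}, and proving growth through
invariant cones is a familiar device from hyperbolic dynamics.

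Call a run \emph{unstopped} if Step 1 is omitted and no $g_k$ vanishes. By
Theorem \ref{T2}, such a run has $\liminf\|g_k\|=0$ under Assumption 3.1. If
the cosines are bounded below, as the use of \eqref{old} in \cite{ZND}
requires, the classical argument \cite[Section 6.4]{CGT} gives the full limit.

\begin{corollary}\label{C1}
If an unstopped run satisfies Assumption 3.1, and
$|a_k^Tg_k|\ge\nu\|a_k\|\|g_k\|$ for a fixed $\nu\in(0,1]$ whenever
$a_k^Tg_k\ne0$, then $\lim\|g_k\|=0$.
\end{corollary}

\begin{proof}
Fix $\varepsilon>0$. By \eqref{pred}, $D_k\ge\eta_1c\nu^2\|g_k\|^2\|s_k\|$, so
the steps with $\|g_k\|\ge\varepsilon$ have finite total length. Let $l(k)$ be
the first index $l\ge k$ with $\|g_l\|<\varepsilon$. Then
$\|x_{l(k)}-x_k\|\to0$, and uniform continuity gives
$\limsup\|g_k\|\le\varepsilon$.
\end{proof}

\section{An exact numerical example}

This section shows that the cosine bound cannot be dropped from Corollary
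\ref{C1}. As in known counterexamples for the BFGS method \cite{Dai,Mas}, we
prescribe the iterates first and then fit a function to them.

\begin{theorem}
There are $f\in C^2(\mathbb R^2)$ and an unstopped run of Algorithm 3.1 that
satisfies Assumption 3.1 and has $\limsup\|g_k\|=1$.
\end{theorem}

\begin{proof}
Take $\varepsilon_0=0.8$, $\eta_1=0.01$, $\eta_2=0.75$, $\delta_1=0.9$,
$\delta_2=2$, $\bar\Delta=1$, initial radius $0.9$, $a_0=0$ and $B_0=I$. For
$k=4j+i$ with $0\le i\le3$, put
\begin{gather*}
q=5^{-j},\qquad t=2^{-j}/100,\qquad b=5^{-4j-2},\qquad \ell=0.9+t/2,\\
m=5q-(\ell-0.2)b,\qquad \beta_+=1+1.8/\ell,\qquad \beta_-=1-1.8\ell .
\end{gather*}
Then $4.9q<m<5q$, $2.9<\beta_+<3$ and $-0.63<\beta_-<-0.62$. With
$e_1=(1,0)^T$ and the data of Table \ref{tab}, the run will be
\[
x_k=\xi_ke_1,\quad s_k=\alpha_ke_1,\quad
g_k=\begin{pmatrix}-m_k\\ \chi_k\end{pmatrix},\quad
B_k=\begin{pmatrix}5^{-k}&h_k\\ h_k&1+5^kh_k^2\end{pmatrix}.
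\]
The table gives $m_k/4\le D_k\le3m_k$ and $5^kh_k^2\le b/(5q^2)<1$. In
particular $a_k$, $g_k$ and $B_k$ are bounded, $B_k$ is positive definite, and
$\limsup\|g_k\|=1$.

\begin{table}[ht]
\centering
\caption{Iteration $k=4j+i$ of the example.}\label{tab}
\smallskip
\begin{tabular}{ccccccccc}
\toprule
$i$&$\xi_k$&$m_k$&$\chi_k$&$a_k$&$h_k$&$\Delta_k$&$\alpha_k$&$D_k$\\
\midrule
0&$t$&$q$&0&0&0&0.9&0.9&$0.9q$\\
1&$t+0.9$&$q$&0&0&0&1&1&$(\beta_+q+m/\beta_+)/2$\\
2&$t+1.9$&$m$&0&$-1.8e_1/\ell$&0&1&$-\ell$&$-\ell(\beta_-m+q/\beta_-)/2$\\
3&$t/2+1$&$q$&1&$-1.8e_1$&$-4b/(20q+b)$&1&$-1$&$0.4q$\\
\bottomrule
\end{tabular}
\end{table}

(1) \emph{The function.}
Let $f_k=\sum_{l\ge k}D_l=O(5^{-j})$ and $\rho_k=t/10$. The intervals
$[\xi_k-\rho_k,\xi_k+\rho_k]$ are pairwise disjoint. Choose smooth functions
$\psi,\chi,F$ on $\mathbb R$ as follows: $\psi$ is supported in $[-1,1]$ and
equals $1$ near $0$; $\chi$ is supported in $[0.95,1.05]$ and equals $1$ on
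$[1,1.01]$; $F$ vanishes on $[-1,3]$ and tends to $+\infty$ at $\pm\infty$. Set
\[
f(\xi,u)=F(\xi)+\chi(\xi)u+u^2+
\sum_{k\ge0}\bigl(f_k-m_k(\xi-\xi_k)\bigr)\,
\psi\Bigl(\frac{\xi-\xi_k}{\rho_k}\Bigr).
\]
The $k$th term has $C^2$ norm $O((4/5)^j)$, so $f\in C^2$. Its level sets are
bounded, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. It remains to check that each
row of the table produces the next.

(2) \emph{The steps.}
For $i=0,1$ we have $s^N=s^c=5^kq\,e_1$, which is longer than the radius, so
the trial step is $\Delta e_1$. For $i=2,3$ we have $a_k=1.8e_1/\alpha_k$, and
$\alpha e_1$ is feasible exactly when
$\alpha\in[-1,\alpha_k]\cup[\alpha_k/9,1]$. On this set
$w=\alpha/(1-1.8\alpha/\alpha_k)$ has its unique maximum $1.25|\alpha_k|$ at
$\alpha=\alpha_k$. The model value $-m_kw+5^{-k}w^2/2$ decreases for
$w\le1.25$, so $p=\alpha_ke_1$. The second stage adds nothing, since
$\tilde g=0$ for $i=2$ and $\tilde\Delta=0$ for $i=3$.

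(3) \emph{The radii.}
Every tabulated step has $\pred_k\le1.25m_k$. Hence $r\ge0.2$, and the step is
accepted. For $i=0$ we have $r>1$, so the radius rises to $1$, where it stays
for $i=1,2,3$. At the next iteration, with $i=0$, the first trial point is
$x_k+e_1=x_{k-1}$. It increases $f$ and is rejected, which restores the radius
$0.9$.

(4) \emph{The horizon vectors.}
For $i=0$ we have $\omega_k=0$, and for $i=3$ we have
$\omega_k=0.16q^2-0.2q^2<0$. In both cases $a_{k+1}=0$. For $i=1,2$ let
$\beta=\beta_+,\beta_-$ respectively. Then
$D_k=\alpha_k(\beta m_k+m_{k+1}/\beta)/2$, with $\alpha_k\beta>0$ and
$\beta^2m_k>m_{k+1}$. Therefore
$\sqrt{\omega_k}=\alpha_k(\beta m_k-m_{k+1}/\beta)/2>0$. So
$\beta_{k+1}=\beta$ and $a_{k+1}=(1-\beta)e_1/\alpha_k$, as tabulated.

(5) \emph{The matrices.}
Every update is damped, since $y_k^Ts_k=(m_k-m_{k+1})\alpha_k\le0$. Thus
$B_{k+1}=\operatorname{diag}(0,1)+z_kz_k^T/(0.2b_k)$ has the stated form, with
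\[
h_{k+1}=\theta_k(\chi_{k+1}-\chi_k)/\alpha_k+(1-\theta_k)h_k .
\]
This is zero for $i=0,1$. For $i=2$, \eqref{damp} gives
$\theta_k=4b\ell/(20q+b)$, so $h_{k+1}=-4b/(20q+b)$. For $i=3$ it gives
$\theta_k=4b/(20q+5b)$, so $h_{k+1}=0$.
\end{proof}

\section{Conclusions}

Finite termination of ADCTR holds under the assumptions stated in \cite{ZND},
even for objectives that are only continuously differentiable. The proof needs
no formula for the first-stage minimizer and no angle condition. Convergence
of the whole gradient sequence is a stronger property: it follows from a
uniform cosine bound, and it can fail without one. Our argument is by
contradiction and gives no estimate of the number of iterations. Such an
estimate remains to be found.

\end{document}
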